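# Sublinear Convergence of the Iri-Imai Algorithm for Some Convex Polynomial Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang proved that the Iri-Imai algorithm converges linearly on harmonically convex problems. We ask what remains of this result when the data are convex polynomials. We assume a known optimum value, a bounded feasible set with a Slater point, and a rank condition on the gradients.

With $m$ constraints and barrier parameter $l$, the algorithm is shown to reach the accuracy $2^{-p}$ in $\mathcal O(2^{(m+l)p/3})$ iterations, with a constant that depends on the problem, the parameters and the initial point. The main result is that an exponent proportional to $(m+l)p$ cannot be avoided. For all $m\ge 6$ and $l\ge 2$ we construct a problem in five variables, and an initial point, for which exact line search needs $2^{(1/40+o(1))(m+l)p}$ iterations as $p\to\infty$. The objective and all constraints but one are affine. The remaining constraint is a polynomial that does not depend on $m$, $l$ or $p$. A similar lower bound holds for Armijo's rule with step halving.

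**Key Words:** Convex polynomials, interior point method, Iri and Imai's algorithm, harmonic convexity, lower bounds.

## 1 Introduction

The algorithm of Iri and Imai (Ref. 1) applies Newton's method with a line search to a multiplicative barrier function. For linear programming it is well understood. Iri (Ref. 2) proved a polynomial iteration bound, Tsuchiya (Ref. 3) studied quadratic convergence on degenerate problems, and Sturm and Zhang (Ref. 4) obtained further complexity bounds.

Zhang (Ref. 5) carried the algorithm over to *harmonically convex* problems. In such a problem the Hessian of each function varies from point to point by at most a factor $\lambda$ in the semidefinite order. For $l=m+1$ he showed that the barrier function decreases linearly, so that the iteration bound grows by $\mathcal O(m(\lambda+1)^4)$ per bit of accuracy. The same hypothesis underlies the potential reduction method of Ref. 6. A closely related one gives linear convergence of the unconstrained Newton method (Karimireddy *et al.* (Ref. 7)).

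It is natural to ask whether the algorithm needs harmonic convexity or whether only its proof does. Convex polynomials are the first class to try. They extend the quadratic case, and the first half of Zhang's analysis remains valid for them, with the degree in the role of $\lambda$ (Lemma 3.1 below).

The negative results known to us do not answer this question. Mascarenhas (Ref. 8) and Jarre and Toint (Ref. 9) showed that Newton's method with line search can converge to a nonstationary point, in Ref. 9 even for a strictly convex $C^2$ function. Under our rank condition such a failure does not occur. Cartis *et al.* (Ref. 10) and Bolte and Pauwels (Ref. 11) produce slow or nonconvergent behavior by interpolating infinitely many prescribed data, which a polynomial does not allow. For Karmarkar's algorithm, Anstreicher (Ref. 12) and Powell (Ref. 13) gave lower bounds, the latter by keeping the iterates close to the boundary. Their examples are linear programs, on which the convergence is still linear.

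We prove that, under Assumptions 2.1–2.3 below, the worst-case number of iterations on convex polynomial problems is $2^{\Theta((m+l)p)}$ as $p\to\infty$, for all $m\ge6$ and $l\ge2$. Thus, for $l=m+1$, the product $mp$ in Zhang's bound moves into the exponent. With exact line search, the objective values in our example are
$$k^{-40/(m+l)+o(1)},\qquad k\to\infty .$$
Hence no rate $\mathcal O(k^{-c})$ holds with a $c>0$ that depends only on the dimension and the degree. The only nonlinear ingredient is a convex polynomial of degree 6000 in three variables, whose Hessian is positive definite except at one point. The initial point is specially chosen.

Two ideas are borrowed. Iterates that zigzag between points with nearly singular Hessians appear in Refs. 8 and 9. Our way of selecting an unstable trajectory is a simple case of the covering relations used in dynamical systems (Ref. 14).

Section 2 recalls the algorithm, and Section 3 proves the upper bound. The polynomial is constructed in Section 4, and the lower bound is proved in Section 5. Section 6 contains concluding remarks.

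## 2 The Iri-Imai Algorithm for Convex Polynomial Programming

We study the problem
$$(P)\qquad \min\ g_0(x)\quad\text{s.t.}\quad g_i(x)\ge0,\ \ i=1,\dots,m,\quad x\in\mathcal R^n .$$
Let $F$ be its feasible set, and let $F^\circ$ be the set on which $g_1,\dots,g_m$ are positive.

**Assumption 2.1** The optimum value is zero, $F$ is bounded and $F^\circ$ is nonempty.

**Assumption 2.2** The functions $g_0,-g_1,\dots,-g_m$ are convex polynomials on $\mathcal R^n$.

**Assumption 2.3** The vectors $\nabla g_0(x),\dots,\nabla g_m(x)$ span $\mathcal R^n$ for every $x\in F$.

Assumption 2.1 is also made in Ref. 5, and Assumption 2.2 replaces harmonic convexity. Assumption 2.3 is the rank condition of Ref. 5, imposed here on the boundary of $F$ as well.

Fix an integer $l\ge2$ and put $q:=m+l$. At a non-optimal point $x\in F^\circ$ define
$$G:=\frac{g_0^{\,q}}{\prod_{i=1}^m g_i},\qquad g:=\log G,\qquad H:=\frac{\nabla^2G}{G}=\nabla^2g+\nabla g\nabla g^T,$$
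$$\xi:=-H^{-1}\nabla g,\qquad h:=-\nabla g^T\xi=\xi^TH\xi .$$

**The Iri-Imai Algorithm.** Starting from $x^0\in F^\circ$, set $x^{k+1}:=x^k+t_k\xi^k$, where $\xi^k=\xi(x^k)$. The step $t_k$ is chosen by one of two rules.

**Rule E** (exact search, as in Ref. 5). The step minimizes $G(x^k+t\xi^k)$.

**Rule A** (Armijo search, with a fixed $0<\eta\le1/2$). The step is the largest $t\in\{1,\frac12,\frac14,\dots\}$ for which $x^k+t\xi^k\in F^\circ$ and $G(x^k+t\xi^k)\le(1-\eta th)G(x^k)$.

The algorithm stops only at an optimal point. This includes the case in which the infimum in Rule E is approached on the boundary of $F$, because $g_0$ must vanish there. We write $K(p)$ for the first $k$ with $g_0(x^k)<2^{-p}$.

For a direction $d$ and $0\le i\le m$, let
$$e_i:=\nabla g_i^Td/g_i,\qquad c_i:=|d^T\nabla^2g_i\,d|/g_i .$$
Differentiation gives, with all sums over $1\le i\le m$,
$$d^THd=qc_0+\sum c_i+\Big[\big(qe_0-\sum e_i\big)^2-qe_0^2+\sum e_i^2\Big].\tag{1}$$

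**Lemma 2.1** The matrix $H$ is positive definite, and $G$ is convex on $F^\circ$. For $d=\xi$, the quantities $h$, $|e_i|$, $c_i$ and $\|\xi\|$ are bounded independently of $x$.

**Proof.** The bracket in (1) equals
$$\Big(1-\frac1l\Big)\big(qe_0-\sum e_i\big)^2+\frac1l\Big(\sum(e_i-e_0)\Big)^2+\sum(e_i-e_0)^2 ,$$
which is a positive definite form in $(e_0,\dots,e_m)$. With Assumption 2.3 this proves the first assertion.

For $d=\xi$ we obtain $h\ge(1-1/l)h^2$, so $h\le2$. Then (1) bounds every $c_i$ and $e_i$, and hence every $\nabla g_i^T\xi$. Assumption 2.3 and the compactness of $F$ now bound $\|\xi\|$. □

## 3 An Upper Bound

Constants in this section may depend on $(P)$, $l$, $\eta$ and $x^0$. The first lemma follows the proof of Theorem 3.1 in Ref. 5.

**Lemma 3.1** There is an $h_0>0$, depending only on the largest degree of the $g_i$, such that $h\ge h_0$ at every non-optimal $x\in F^\circ$.

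**Proof.** Norms on a finite-dimensional space are equivalent. So there is a $\Gamma$ such that
$$|\kappa(0)|\le\Gamma\int_0^1(1-\tau)|\kappa(\tau)|\,d\tau$$
for all univariate polynomials $\kappa$ up to the given degree.

Let $x^*$ be optimal, take $d=x^*-x$, and put $w_0:=-e_0-1$ and $w_i:=e_i+1$ for $i\ge1$. Apply the inequality to the Taylor remainders of the $g_i$ on the segment from $x$ to $x^*$. Since $g_0(x^*)=0$ and $g_i(x^*)\ge0$, we obtain $0\le c_i\le\Gamma w_i$ for all $i$. Therefore
$$S:=-\nabla g^Td=qw_0+\sum w_i+l\ge1,$$
and (1) yields
$$d^THd\le\Gamma S+S^2-q+\sum(w_i-1)^2\le(\Gamma+2)S^2 .$$
The Cauchy-Schwarz inequality gives $S^2\le h\,d^THd$. Hence $h\ge1/(\Gamma+2)$. □

Let $\underline g:=\min\{1,g_0,g_1,\dots,g_m\}$.

**Lemma 3.2** Under either rule there is a $c>0$ such that every nonterminal step satisfies
$$G(x^{k+1})\le\big(1-c\,\underline g(x^k)^{1/3}\big)G(x^k).$$

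**Proof.** The polynomial $\kappa_i(\tau):=|\xi^T\nabla^2g_i(x+\tau\xi)\xi|$ is nonnegative. By Lemma 2.1, its second derivative is uniformly bounded on $[-1,1]$. Thus
$$\kappa_i(\tau)\le\kappa_i(\tau)+\kappa_i(-\tau)\le2\kappa_i(0)+\mathcal O(\tau^2).$$
Integrating twice gives, for $0\le t\le1$,
$$g_i(x+t\xi)/g_i(x)=1+te_i+\mathcal O\big(t^2+t^4/g_i(x)\big).$$
If $t\le c'\underline g(x)^{1/3}$ with $c'\le1$, the error term is $\mathcal O(c't)$. For a small constant $c'$, Lemmas 2.1 and 3.1 then show that $x+t\xi\in F^\circ$ and
$$G(x+t\xi)/G(x)=1-th+\mathcal O(c't)\le1-th/2 .$$
This proves the lemma for Rule E. It also shows that Rule A takes a step of length at least $c'\underline g(x)^{1/3}/2$, which proves the lemma for Rule A. □

**Theorem 3.1** Under Assumptions 2.1–2.3 and either rule, at most $\mathcal O(2^{(m+l)p/3})$ iterates satisfy $g_0(x^k)\ge2^{-p}$. In particular, the algorithm terminates or $g_0(x^k)\to0$.

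**Proof.** Put $\epsilon:=2^{-p}$, and let $N$ bound $g_1,\dots,g_m$ on $F$. An iterate with $g_0\ge\epsilon$ satisfies
$$G\ge\epsilon^q/N^m,\qquad g_i\ge\epsilon^q/(N^{m-1}G)\quad(1\le i\le m).$$
Place such an iterate in group $j$ if $2^{-j-1}<G/G(x^0)\le2^{-j}$. There are $\mathcal O(p)$ groups. In group $j$, the value $\underline g$ is at least a constant times $\min\{\epsilon,2^j\epsilon^q\}$.

Since $G$ never increases, Lemma 3.2 shows that group $j$ has $\mathcal O(\epsilon^{-1/3}+2^{-j/3}\epsilon^{-q/3})$ members. The sum over $j$ is $\mathcal O(\epsilon^{-q/3})$. □

## 4 A Convex Polynomial

We construct a polynomial $f(u,z)$, where $u=(u_1,u_2)$. Its Hessian will be almost singular along two sheets that meet at the origin. On either sheet, the direction of almost zero curvature leads to the other sheet and slightly towards the origin.

Let $D:=5000$ and $J:=4999\cdot4998$. For $z\ne0$ put
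$$\mu:=z^{250},\qquad b:=\frac{u_1}{z^{252}}-\frac{u_2}{z^{253}},\qquad a:=\frac{u_1}{z^{252}}-4999\,b .$$
The sheets will be $a=\pm1$. The operator $\mathcal E:=z\,\partial/\partial z$, taken at fixed $u$, satisfies
$$\mathcal Ea=-5251a-Jb,\qquad \mathcal Eb=a+4746b.\tag{2}$$

Let $\varphi(a):=(a^6-5a^4+15a^2)/16$, so that
$$\varphi''(a)=\tfrac{15}8(a^2-1)^2,\qquad\varphi'(\pm1)=\pm1 .$$
Define
$$\Phi:=\varphi(a)+\frac{b^2}2,\qquad \Psi:=\frac{(a-b)^4}{12}+(J-1)ab-(J+9997)\frac{\varphi(a)b^2}2,$$
$$f_0:=z^D\Big[\frac1{D(D-1)}+\mu\Phi+\mu^2\Big(\Psi+\frac{z^2a^2}2\Big)\Big],\qquad f_1:=\|u\|^{22}(1+z^2),$$
$$f:=f_0+f_1+M(\|u\|^2+z^2)^{3000}.\tag{3}$$
The degrees of $\Phi$ and $\Psi$ in $(a,b)$ are 6 and 8, so no negative power of $z$ remains in $f_0$. For $M>0$, therefore, $f$ is a coercive polynomial of degree 6000. It satisfies $f(0)=0$, $\nabla f(0)=0$ and $f(-u,z)=f(u,z)$.

At a point with $z\ne0$ we describe a direction $\delta=(\delta_u,\delta_z)$ by its *scaled coordinates* $(\alpha,\beta,\zeta)$. Here $(\alpha,\beta)$ is obtained by putting $\delta_u$ in place of $u$ in the definition of $(a,b)$, and $\zeta:=\delta_z/(\mu z)$.

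Let $\rho:=1+|a|+|b|$. In scaled coordinates, and for $|z|\le1$, the form $\delta^T\nabla^2f_0\,\delta/(z^D\mu)$ has the matrix
$$\begin{pmatrix}\varphi''+\mu(\Psi_{aa}+z^2)&\mu\Psi_{ab}&\mu\tilde\pi_a\\ \mu\Psi_{ab}&1+\mu\Psi_{bb}&\mu\tilde\pi_b\\ \mu\tilde\pi_a&\mu\tilde\pi_b&\mu\big(1+\mathcal O(\mu\rho^6+\mu^2\rho^8)\big)\end{pmatrix}.\tag{4}$$
Here $\tilde\pi=\pi+\mathcal O(\mu\rho^7)$, and $\pi$ is the gradient of $5250\Phi+\mathcal E\Phi$ with respect to $(a,b)$. By (2),
$$\pi_a=b-\varphi'(a)+\varphi''(a)\,\mathcal Ea,\qquad\pi_b=a-J\varphi'(a)+14742\,b.\tag{5}$$
The two different weights 252 and 253 were used in order to obtain the minus sign of $\varphi'$ in $\pi_a$. This sign will drive the iterates towards $z=0$.

**Lemma 4.1** If $M$ is large enough, then $\nabla^2f$ is positive definite at every point other than the origin. In particular, $f$ is convex and nonnegative.

**Proof.** We first treat $f_0+f_1$ in a small punctured neighborhood of the origin. For $|z|\le1/100$, direct differentiation gives
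$$\delta^T\nabla^2f_1\,\delta\ge\|u\|^{20}\big(\|\delta_u\|^2+\|u\|^2\delta_z^2\big).\tag{6}$$

*Case 1:* $\|u\|\le|z|^{233}$. Then $\rho=\mathcal O(|z|^{-20})$, so $\mu\rho^{12}=\mathcal O(z^{10})$. Put $\omega:=a^2-1$. Both $\varphi'(a)-a$ and $\varphi''(a)$ are divisible by $\omega$, so (5) gives
$$\tilde\pi_a=b-a+\mathcal O(|\omega|\rho^3+\mu\rho^7),\qquad\tilde\pi_b=\mathcal O(\rho^5).$$
Also $\Psi_{aa}=(a-b)^2+\mathcal O(\omega^2\rho^2)$.

The last diagonal entry of (4) is positive. Let $Z$ be its Schur complement. The terms $\mu(a-b)^2$ cancel in $Z_{11}$, and we find
$$Z_{11}=\big(\tfrac{15}8+o(1)\big)\omega^2+\mu z^2+\mathcal O(\mu|\omega|\rho^4+\mu^2\rho^8)\ge\omega^2+\tfrac12\mu z^2,$$
$$Z_{22}=1+\mathcal O(\mu\rho^{10}),\qquad Z_{12}=\mathcal O(\mu\rho^6+\mu|\omega|\rho^8).$$
The inequality uses the arithmetic-geometric mean inequality and $\mu\rho^8=o(z^2)$. Since $Z_{12}^2=\mathcal O(\mu z^{10})+o(\omega^2)=o(Z_{11})$, the matrix $\nabla^2f_0$ is positive definite. By (6), so is $\nabla^2(f_0+f_1)$.

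*Case 2:* $\|u\|>|z|^{233}$. The term $z^D$ is convex. Consider any other monomial of $f_0$, of degree $j$ in $u$ and degree $k$ in $z$. Either $j\le6$ and $k\ge5250-253j$, or $j\le8$ and $k\ge5500-253j$. In both cases
$$233j+k-2\ge5128>233\cdot22 .$$
The Hessian form of this monomial is bounded in absolute value by a constant times
$$\|u\|^{j-2}|z|^{k-2}\big(\|\delta_u\|^2+\|u\|^2\delta_z^2\big),$$
and $\|u\|^{j-2}|z|^{k-2}=o(\|u\|^{20})$. Thus (6) dominates all these monomials, and $\nabla^2(f_0+f_1)$ is again positive definite.

Outside the neighborhood, $\nabla^2(f_0+f_1)=\mathcal O(\|(u,z)\|^{5998})$. The Hessian of the last term of (3) is everywhere at least $6000M\|(u,z)\|^{5998}$ times the identity. A large $M$ therefore completes the proof. □

Fix such an integer $M$. The polynomial $f$ is now fixed for the rest of the paper.

Let $\chi$ range over a compact interval of positive numbers, and put
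$$A(\chi,z):=1+\sqrt{2\chi\mu z/15}.$$
We call $(u,z)$ a *$\chi$-point* if
$$z>0,\qquad |a|=A(\chi,z),\qquad|b|\le\sqrt z .$$
The estimates below hold for small $z$, uniformly over such points. By symmetry it suffices to treat $a>0$. Then $\pi_a=b-1+\mathcal O(z)$. We put
$$\nu_0:=(-1,\ \Psi_{ab}-\pi_a\pi_b,\ \pi_a).$$

**Lemma 4.2** At a $\chi$-point with $a>0$, and for any $\gamma\in\mathcal R^3$, the solution of $\nabla^2f\,\delta=z^D\gamma$ satisfies
$$(\alpha,\beta/\mu,\zeta)=\frac{\pi_a\gamma_3\,\nu_0+\mathcal O(z\|\gamma\|)}{\chi\mu},\qquad\|\delta\|=\mathcal O(z\|\gamma\|).$$

**Proof.** The difference $f-f_0$ is a sum of polynomials in $(a,b)$ multiplied by powers $z^c$ with $c\ge22\cdot252=5544$. It therefore changes (4) by $\mathcal O(\mu z^{44})$. In scaled coordinates the system becomes
$$T\begin{pmatrix}\alpha\\ \beta/\mu\\ \zeta\end{pmatrix}=\frac z\mu\left[\begin{pmatrix}0\\0\\ \gamma_3\end{pmatrix}+\mathcal O(z\|\gamma\|)\right],\qquad T=\begin{pmatrix}\pi_a^2+\sigma&0&\pi_a\\ \Psi_{ab}&1&\pi_b\\ \pi_a&0&1\end{pmatrix}+\mathcal O(z^{44}),$$
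where
$$\sigma:=\varphi''/\mu+\Psi_{aa}+z^2-\pi_a^2=\chi z+\mathcal O(z^2).$$
Hence $\det T=\chi z+\mathcal O(z^2)$. The adjugate of $T$ is bounded, and its third column is $\pi_a\nu_0+\mathcal O(z)$. Cramer's rule gives the first assertion. The second follows from $\delta_u=\mathcal O(z^{252}\|(\alpha,\beta)\|)$ and $\delta_z=\mu z\zeta$. □

Define $B(\tau):=\tau+\varphi(1-\tau)-\varphi(1)$. Then
$$B'(0)=0,\qquad B'(2)=2,\qquad B(2)=2,\qquad B(4)=32.\tag{7}$$

**Lemma 4.3** At a $\chi$-point with $a>0$, let $\nu$ be a direction with $\alpha=-1$ and $(\alpha,\beta/\mu,\zeta)=\nu_0+\mathcal O(z)$. Write $(u(\tau),z(\tau)):=(u,z)+\tau\nu$.

(i) Uniformly for $0\le\tau\le5$,
$$\big(\nabla f(u(\tau),z(\tau))-\nabla f(u,z)\big)^T\nu=z^D\mu\,\big(B'(\tau)+o(1)\big).$$

(ii) For each $\chi'$ in the given interval, exactly one $\tau_+\in[1,3]$ gives a $\chi'$-point with $a<0$. It depends continuously on the data, and
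$$\tau_+=2+\mathcal O(z),\qquad z(\tau_+)=z\big(1-2\mu+\mathcal O(\mu\sqrt z)\big).\tag{8}$$

**Proof.** We have $z(\tau)=z(1+\tau\mu\zeta)$. By (2),
$$a(\tau)=a-\tau+\mathcal O(\mu),\qquad b(\tau)=b+\tau\beta+\tau\mu\zeta\,(a-\tau+4746b)+\mathcal O(\mu^2).$$
Moreover $a'(\tau)=-1+\mathcal O(\mu)$ and $b'(\tau)=\mathcal O(\mu)$. The derivative of $f$ along the line is therefore
$$z^D\mu\Big(\frac{\zeta}{D-1}-\varphi'(1-\tau)+o(1)\Big),$$
which proves (i).

The function $a(\tau)+A(\chi',z(\tau))$ equals $2-\tau+\mathcal O(z)$ and has derivative $-1+o(1)$. So it has a unique zero $\tau_+$ in $[1,3]$. This zero is continuous in the data and satisfies (8).

It remains to bound $b(\tau_+)$. We have $b(\tau_+)=b+2\mu(W+\mathcal O(z))$, where, by (5),
$$\begin{aligned}W&:=\big[\Psi_{ab}+\pi_a(4746b-1-\pi_b)\big]_{a=1}\\&=-(1-b)^2+J-1-(J+9997)b+(b-1)(J-2-9996b)\\&=-b-9997b^2 .\end{aligned}$$
Since $b^2\le z$, it follows that $|b(\tau_+)|\le\sqrt z\,(1-2\mu+\mathcal O(\mu\sqrt z))$. By (8), this is at most $\sqrt{z(\tau_+)}$. □

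## 5 The Lower Bound

Let $m\ge6$, so that $q\ge8$. In the variables $x=(v,y,u_1,u_2,z)$ consider
$$(Q)\qquad\begin{array}{ll}\min&v\\ \text{s.t.}&y-f(u,z)\ge0,\quad v\ge0,\quad1-v-y\ge0,\\&1+z\ge0,\quad1+u_1\ge0,\quad1+u_2\ge0,\\&g_i(x)\ge0,\quad i=7,\dots,m.\end{array}$$
Here $g_7,\dots,g_m$ are arbitrary affine functions that are positive at the origin and do not involve $z$.

Assumption 2.2 holds by Lemma 4.1. Assumption 2.1 holds because $f$ is nonnegative and coercive, with $f(0)=0$. The gradients of the second to sixth constraints span $\mathcal R^5$, which gives Assumption 2.3.

With the slack $s:=y-f(u,z)$ we have
$$g=(q-1)\log v-\log s+R,$$
where $R$ is smooth near the origin and $\partial R/\partial z=-1$ at the origin. Only these two properties of $R$ will be used. They are preserved by $u\mapsto-u$, so we may again assume $a>0$ when analyzing one step.

Put $\eta:=0$ in the case of Rule E. For both rules define
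$$\bar\chi:=\frac1{(1-\eta)(q-2)}\le\frac13,\qquad\Omega:=[1.01\bar\chi,\ 7\bar\chi]\times[1,\ 3.4].$$
For $(\chi,Y)\in\Omega$, we say that $x$ has *type* $(\chi,Y)$ if $v>0$, $(u,z)$ is a $\chi$-point and $s=Yz^D/D$. In this section $o(1)$ refers to $v+z\to0$ and is uniform over all types. The problem $(Q)$ and the parameters $l$ and $\eta$ are fixed.

**Lemma 5.1** Let $x$ have type $(\chi,Y)$, with $v+z$ small. There are a direction $d=(d_v,d_y,\Lambda\nu)$ and a number $\Lambda>0$, both continuous in $x$, such that $\nu$ is as in Lemma 4.3 and
$$\xi=\frac d{q-3+o(1)},\qquad d_v=-v(1+o(1)),\qquad\Lambda=\frac{Y(1+o(1))}{D\chi\mu}.\tag{9}$$
For $\theta=\tau/\Lambda$ with $0\le\tau\le5$, the point $x+\theta d$ lies in $F^\circ$, and
$$\frac{\mathrm d}{\mathrm d\theta}\log s(x+\theta d)=-1-\frac{B'(\tau)}\chi+o(1),\tag{10}$$
$$\frac{\mathrm d}{\mathrm d\theta}\,g(x+\theta d)=-(q-2)+\frac{B'(\tau)}\chi+o(1).\tag{11}$$

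**Proof.** We solve $\nabla^2g\,d=\nabla g$ for $d=(d_v,d_y,\delta)$. Introduce
$$r=(r_v,r_y,r'):=\nabla R-\nabla^2R\,d.\tag{12}$$
The rows for $v$, $y$ and $(u,z)$ are then equivalent to
$$d_v=-v-\frac{v^2r_v}{q-1},\qquad d_y-\nabla f^T\delta=-s+s^2r_y,\qquad\nabla^2f\,\delta=s(r'+r_y\nabla f).\tag{13}$$
By Lemma 4.2, these equations define an affine map $r\mapsto d(r)$ with
$$\|d(r)\|=\mathcal O\big((v+z)(1+\|r\|)\big).$$
Thus (12) is a linear system for $r$ whose matrix tends to the identity. Its solution is continuous in $x$ and equals $\nabla R(0)+o(1)$. In particular, $d=o(1)$ and $d_v=-v(1+o(1))$.

Now apply Lemma 4.2 with $\gamma=(Y/D)(r'+r_y\nabla f)$. This vector is bounded, and $\gamma_3=-(Y/D)(1+o(1))$. Taking $\Lambda:=-\alpha$ and $\nu:=\delta/\Lambda$ gives the assertions about $\Lambda$ and $\nu$.

By (13) and Lemma 4.3(i), the derivative of the slack along the line is
$$-s(1+o(1))-\Lambda z^D\mu\,(B'(\tau)+o(1))=-s\big(1+B'(\tau)/\chi+o(1)\big).$$
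Since $\theta=\mathcal O(\mu)$, both $s$ and $v$ change by a factor $1+\mathcal O(\mu)$. The other constraints stay positive because the points are near the origin. This proves feasibility and (10), and (11) follows from $\nabla R^Td=o(1)$.

Finally, $Hd=(1+\nabla g^Td)\nabla g$, and (11) at $\theta=0$ gives $1+\nabla g^Td=-(q-3)+o(1)$. This proves the formula for $\xi$. □

Given $\chi'$, let $\theta_+:=\tau_+/\Lambda$, with $\tau_+$ from Lemma 4.3(ii). Write
$$x_+:=x+\theta_+d=x+t_+\xi .$$
By (7)–(10),
$$\theta_+=2D\mu\,\frac\chi Y\,(1+o(1)),\qquad t_+=(q-3+o(1))\,\theta_+,\tag{14}$$
$$\log\frac{v_+}v=-\theta_+(1+o(1)),\qquad\log\frac{s_+}s=-\theta_+\Big(1+\frac1\chi+o(1)\Big).\tag{15}$$
For $\mu_+:=z_+^{250}$ and $Y_+:=Ds_+/z_+^D$, it follows with (8) that
$$\frac1{\mu_+}=\frac1\mu+500+o(1),\qquad Y_+=Y+2D\mu\,(Y-1-\chi+o(1)).\tag{16}$$

Two things remain to be arranged at every step: the line search must select $x_+$, and $Y_+$ must stay in $[1,3.4]$. We use the Poincaré-Miranda theorem (Ref. 15). It states that a continuous map from a box in $\mathcal R^j$ to $\mathcal R^j$ has a zero if, for each $i$, its $i$th component is nonpositive on one of the two faces normal to the $i$th axis and nonnegative on the other.

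**Lemma 5.2** For either rule and all sufficiently small $v_0,z_0>0$, there is an infinite trajectory $\{x^k\}$ of the algorithm on $(Q)$ with the following properties. Its initial point has $v=v_0$ and $z=z_0$. Every $x^k$ has a type $(\chi_k,Y_k)\in\Omega$. The point $x^{k+1}$ is the point $x_+$ obtained from $x^k$ with $\chi'=\chi_{k+1}$.

**Proof.** To an arbitrary sequence $\{(\chi_k,Y_k)\}$ in $\Omega$ we attach points as follows. Let $x^0$ be the point of type $(\chi_0,Y_0)$ with $v=v_0$, $z=z_0$, $b=0$ and $a>0$. Given $x^k$, form $x^k_+$ with $\chi'=\chi_{k+1}$. Then change its $y$-coordinate to obtain a point $x^{k+1}$ of type $(\chi_{k+1},Y_{k+1})$.

Both $v_k$ and $z_k$ decrease. So the construction continues indefinitely, and all error terms are uniformly small when $v_0+z_0$ is small.

We introduce two residuals for step $k$. They are continuous functions of the parameters with index at most $k+1$. The first is
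$$E_k':=Y_+^k-Y_{k+1}.$$
Since $1.01\bar\chi\le\chi_k\le7/3$, formula (16) shows that $E_k'<0$ if $Y_k=1$, and $E'_k>0$ if $Y_k=3.4$.

For Rule E, the second residual is
$$E_k:=\nabla g(x^k_+)^Td^k=-(q-2)+\frac2{\chi_k}+o(1).\tag{17}$$
It is positive if $\chi_k=1.01\bar\chi$ and negative if $\chi_k=7\bar\chi$.

For Rule A, put $\bar\mu_k:=1/(z_0^{-250}+500k)$, and let $\hat t_k$ be the power of $1/2$ with
$$1.02\bar\chi\le\frac{\hat t_k}{2D(q-3)\bar\mu_k}<2.04\bar\chi.\tag{18}$$
These numbers do not depend on the sequence of types, and $\hat t_k\le1/2$ when $z_0$ is small. Let $E_k:=t_+^k-\hat t_k$. By (16), the ratio $\mu_k/\bar\mu_k$ is uniformly close to 1. By (14), the ratio $t_+^k/(2D(q-3)\bar\mu_k)$ is then uniformly close to $\chi_k/Y_k$. Since $7/3.4>2.05$, we have $E_k<0$ if $\chi_k=1.01\bar\chi$, and $E_k>0$ if $\chi_k=7\bar\chi$.

For either rule, fix $j$ and freeze all parameters with index at least $j$. The Poincaré-Miranda theorem gives a common zero of $E_k$ and $E_k'$ for $0\le k<j$. The sets
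$$\{E_k=E_k'=0\ \text{ for all }k<j\},\qquad j=1,2,\dots,$$
are therefore nonempty, closed and nested in the compact space $\Omega^{\mathbb N}$. Choose a sequence in their intersection. Then $x^{k+1}=x^k_+$ for all $k$.

Under Rule E, the equation $E_k=0$ and the strict convexity of $G$ show that $x^{k+1}$ is the result of the exact search.

Under Rule A, integration of (11) gives, for $1\le\tau\le5$,
$$\frac{G(x+\theta d)}{G(x)}=1+\theta\Big(-(q-2)+\frac{B(\tau)}{\tau\chi}+o(1)\Big).$$
The Armijo test compares this ratio with $1-\eta\theta(q-2+o(1))$. It therefore reads
$$\frac{B(\tau)}{\tau\chi}\le\frac1{\bar\chi}+o(1).$$
By (7), the left side is $1/\chi_k+o(1)$ for the step $\hat t_k$, and $8/\chi_k+o(1)$ for the step $2\hat t_k$. As $1.01\bar\chi\le\chi_k\le7\bar\chi$, the first step passes and the second fails. Since $G$ is convex, all longer steps fail too. So Rule A selects $\hat t_k=t^k_+$. □

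We can now prove the main result.

**Theorem 5.1** Let $m\ge6$ and $l\ge2$. The problem $(Q)$ satisfies Assumptions 2.1–2.3 and has the following properties.

(i) There is an initial point for which the Iri-Imai algorithm with Rule E gives
$$g_0(x^k)=k^{-40/(m+l)+o(1)}\quad(k\to\infty),\qquad K(p)=2^{(1/40+o(1))(m+l)p}\quad(p\to\infty).$$

(ii) For each $0<\eta\le1/2$ there is an initial point for which the algorithm with Rule A gives
$$g_0(x^k)\ge k^{-110/(m+l)},\qquad K(p)\ge2^{(m+l)p/110}$$
for all sufficiently large $k$ and $p$.

**Proof.** Take the trajectory of Lemma 5.2. By (16) we have $z_k\to0$, and by Theorem 3.1 we have $v_k\to0$. Hence the error terms in (14)–(17) tend to zero as $k\to\infty$. In particular $k\mu_k\to1/500$. Since $s_k=Y_k\mu_k^{20}/D$, it follows that
$$\log s_k=-20\log k+\mathcal O(1).$$

Under Rule E, equation (17) gives $\chi_k\to2/(q-2)$, so that $1+1/\chi_k\to q/2$. Summing (15), we obtain
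$$\log v_k=\Big(\frac2q+o(1)\Big)\log s_k=-\Big(\frac{40}q+o(1)\Big)\log k .$$
This proves (i).

Under Rule A, formulas (14) and (18) give
$$\limsup_{k\to\infty}\,k\theta_+^k\le\frac{2D}{500}\cdot2.04\bar\chi\le\frac{81.6}{q-2}\le\frac{108.8}q,$$
where we used $\eta\le1/2$ and $q\ge8$. Summing the first formula in (15) proves (ii). □

**Remark 5.1** The proof shows how $m+l$ enters the exponent. At the beginning of an exact search, the Hessian of $f$ indicates almost no curvature in the search direction. The curvature met along the step then consumes half of the predicted decrease of $g$, in the form of lost slack. As a result $s_k=v_k^{q/2+o(1)}$. The decrease of $g$ per step is of order $\mu_k$, which is of order $s_k^{1/20}$. In particular $G(x^{k+1})/G(x^k)\to1$, so both conclusions of Theorem 3.3 in Ref. 5 fail for $(Q)$.

## 6 Conclusions

Harmonic convexity in Zhang's theorem cannot be replaced by smoothness, by analyticity, or by a bound on the degree of the data, even in dimension five. The problem $(Q)$ satisfies all his other assumptions. Neither a different choice of $l\ge2$ nor the Armijo rule with halving restores linear convergence, and a larger $l$ makes the worst case worse.

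For exact line search, let $c^*$ be the supremum of
$$\limsup_{p\to\infty}\frac{\log_2K(p)}{(m+l)p}$$
over all problems satisfying Assumptions 2.1–2.3, all $l\ge2$ and all non-optimal initial points. Theorems 3.1 and 5.1 give $1/40\le c^*\le1/3$. The exact value is left open. So is the smallest degree that permits sublinear convergence, since we made no attempt to optimize the exponents in (3).

The initial points in Theorem 5.1 come from a topological argument and depend on the problem and the parameters. We do not know whether the same rate can occur on an open set of initial points, or whether some other step rule along the Iri-Imai direction converges linearly on all problems satisfying Assumptions 2.1–2.3.

## References

1. IRI, M., and IMAI, H., *A Multiplicative Barrier Function Method for Linear Programming*, Algorithmica, Vol. 1, pp. 455-482, 1986.

2. IRI, M., *A Proof of the Polynomiality of the Iri-Imai Method*, Journal of Complexity, Vol. 9, pp. 269-290, 1993.

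3. TSUCHIYA, T., *Quadratic Convergence of the Iri-Imai Algorithm for Degenerate Linear Programming Problems*, Journal of Optimization Theory and Applications, Vol. 87, pp. 703-726, 1995.

4. STURM, J. F., and ZHANG, S., *New Complexity Results for the Iri-Imai Method*, Annals of Operations Research, Vol. 62, pp. 539-564, 1996.

5. ZHANG, S., *Convergence Property of the Iri-Imai Algorithm for Some Smooth Convex Programming Problems*, Journal of Optimization Theory and Applications, Vol. 82, pp. 121-138, 1994.

6. STURM, J. F., and ZHANG, S., *A Potential Reduction Method for Harmonically Convex Programming*, Journal of Optimization Theory and Applications, Vol. 84, pp. 181-205, 1995.

7. KARIMIREDDY, S. P., STICH, S. U., and JAGGI, M., *Global Linear Convergence of Newton's Method without Strong-Convexity or Lipschitz Gradients*, arXiv:1806.00413, 2018.

8. MASCARENHAS, W. F., *On the Divergence of Line Search Methods*, Computational and Applied Mathematics, Vol. 26, pp. 129-169, 2007.

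9. JARRE, F., and TOINT, P. L., *Simple Examples for the Failure of Newton's Method with Line Search for Strictly Convex Minimization*, Mathematical Programming, Vol. 158, pp. 23-34, 2016.

10. CARTIS, C., GOULD, N. I. M., and TOINT, P. L., *On the Complexity of Steepest Descent, Newton's and Regularized Newton's Methods for Nonconvex Unconstrained Optimization Problems*, SIAM Journal on Optimization, Vol. 20, pp. 2833-2852, 2010.

11. BOLTE, J., and PAUWELS, E., *Curiosities and Counterexamples in Smooth Convex Optimization*, arXiv:2001.07999, 2020.

12. ANSTREICHER, K. M., *On the Performance of Karmarkar's Algorithm over a Sequence of Iterations*, SIAM Journal on Optimization, Vol. 1, pp. 22-29, 1991.

13. POWELL, M. J. D., *On the Number of Iterations of Karmarkar's Algorithm for Linear Programming*, Mathematical Programming, Vol. 62, pp. 153-197, 1993.

14. ZGLICZYŃSKI, P., and GIDEA, M., *Covering Relations for Multidimensional Dynamical Systems*, Journal of Differential Equations, Vol. 202, pp. 32-58, 2004.

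15. KULPA, W., *The Poincaré-Miranda Theorem*, American Mathematical Monthly, Vol. 104, pp. 545-550, 1997.
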